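# A short proof of the terminal accuracy bound in shrinking horizon move-blocking predictive control

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short proof of the terminal accuracy theorem of Farooqi, Fagiano and Colaneri [1, Theorem 1]. The proof is a single inequality summed over time, and it yields a bound that is never larger than theirs and is attained when the moduli of continuity are linear. The setting is that of [1]: uniformly continuous dynamics, bounded input disturbances, nominal feasibility at the initial time, state constraints that do not exclude the tail of the previous plan, and a solver that does at least as well as its starting plan.

## 2 Motivating application: arrival accuracy of trains

The strategy of [1] was designed to bring a train to the next station at a scheduled time with little traction energy. Model errors and a driver's imprecise commands act as disturbances on the input, so an exact arrival cannot be promised. The question is how large the final error can be. A trip lasts hundreds or thousands of sampling periods, so it also matters how the bound grows with the horizon.

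## 3 Problem setting and nominal SBPC

Consider the model $x(k+1)=f(x(k),u(k))$, with $f:\mathbb X\times\mathbb U\to\mathbb X$, $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$. The data are an initial state $x_0$, a final time $k_f\ge1$, constraint sets $U\subset\mathbb U$ and $X\subset\mathbb X$, and a terminal set $X_f\subset\mathbb X$.

Fix any norms on $\mathbb R^n$ and $\mathbb R^m$. The distance $\Delta(x,S)=\inf_{s\in S}\|x-s\|$ to a nonempty set $S$ satisfies

$$\Delta(x,S)\le\Delta(y,S)+\|x-y\|.\tag{1}$$

Let $\mathcal K$ be the class of continuous, strictly increasing functions $a:\mathbb R^+\to\mathbb R^+$ with $a(0)=0$. We write $a^j$ for the $j$-fold composition of $a$, with $a^0$ the identity.

**Assumption 1.** There are $a_x,a_u\in\mathcal K$ such that, for all $x,y\in\mathbb X$ and $u,v\in\mathbb U$,

$$\|f(x,u)-f(y,u)\|\le a_x(\|x-y\|),\tag{2a}$$

$$\|f(x,u)-f(x,v)\|\le a_u(\|u-v\|).\tag{2b}$$

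$\square$

### 3.1 Shrinking horizon Blocking Predictive Control (SBPC)

Divide the instants $0,\dots,k_f-1$ into consecutive blocks. In [1] these have a common length $L$, apart from at most one shorter block. A *plan* at time $k$ is a sequence $\mathbf u$ of inputs in $U$, one for each instant $k,\dots,k_f-1$, that is constant on each block. The only plan at time $k_f$ is the empty one.

For $k<k_f$ we write $\mathbf u=(u,\mathbf w)$, where $u$ is the first input and $\mathbf w$ is the *tail*. The tail of a plan at time $k$ is a plan at time $k+1$. No other property of move blocking will be used.

Given a state $x$ at time $k$ and a plan $\mathbf u$, the model predicts states $x(j|k)$, $j=0,\dots,k_f-k$, with $x(0|k)=x$. The plan is *admissible from $x$* if $x(j|k)\in X$ for all $j\ge1$. Denote the last predicted state by $F(x,\mathbf u)$, so that

$$F(x,\emptyset)=x,\qquad F\big(x,(u,\mathbf w)\big)=F\big(f(x,u),\mathbf w\big).\tag{3}$$

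The nominal Finite Horizon Optimal Control Problem (FHOCP) at time $k$ is

$$\min_{\mathbf u}\ J_k(x,\mathbf u)\quad\text{subject to}\quad \mathbf u\text{ admissible from }x,\quad F(x,\mathbf u)\in X_f.\tag{4}$$

In [1] the cost $J_k$ is a sum of stage costs. Its form plays no role here.

## 4 Relaxed SBPC: algorithms and accuracy bounds

The plant receives a disturbed input:

$$\tilde x(k+1)=f\big(\tilde x(k),u(k)+d(k)\big),\qquad\tilde x(0)=x_0.\tag{5}$$

It is understood that $u(k)+d(k)\in\mathbb U$, so that (5) is defined.

**Assumption 2.** There is $\overline d\in(0,\infty)$ such that $\|d(k)\|\le\overline d$ for all $k$. $\square$

### 4.1 Two-step relaxation of the terminal constraint

A disturbance can make (4) infeasible. The remedy proposed in [1] is the following.

**Algorithm 1** (Algorithm 2 of [1]). At each time $k=0,\dots,k_f-1$:

a) Minimize $\Delta(F(\tilde x(k),\mathbf u),X_f)$ over the plans admissible from $\tilde x(k)$. Call the resulting value $\underline\gamma(k)$.

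b) Minimize $J_k(\tilde x(k),\mathbf u)$ over the admissible plans with $\Delta(F(\tilde x(k),\mathbf u),X_f)\le\underline\gamma(k)$. Call the resulting plan $\mathbf u^r(k)$.

c) Take $u(k)$ to be the first input of $\mathbf u^r(k)$. $\square$

The *candidate* at time $0$ is a feasible plan for (4), and the candidate at time $k\ge1$ is the tail of $\mathbf u^r(k-1)$. We keep two conventions of [1], and state them explicitly.

* **(C1)** The candidate is admissible from $\tilde x(k)$. This is automatic if $X=\mathbb X$.
* **(C2)** Step a) returns a value no larger than that of the candidate. Given (C1), this holds for a global solver, and for a local solver that starts at the candidate and does not worsen it.

Convention (C1) is the proviso of [1] that the state constraints remain feasible, in the form in which it is used to obtain inequality (25) there. Convention (C2) corresponds to the initialization of the optimizer in the same proof. Remark 2 shows that (C1) cannot be omitted while the state constraints are hard, and Section 4.2 dispenses with it by softening them.

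The next result contains Theorem 1 of [1], which is the bound by $\beta$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that (4) is feasible at $k=0$. Under conventions (C1) and (C2), the system (5) controlled by Algorithm 1 satisfies*

$$\Delta(\tilde x(k_f),X_f)\ \le\ \sigma(\overline d):=\sum_{j=0}^{k_f-1}a_x^j\big(a_u(\overline d)\big)\ \le\ \beta(\overline d):=\sum_{j=0}^{k_f-1}\beta_j(\overline d),\tag{6}$$

*where $\beta_0=a_u$ and $\beta_j=a_u+a_x\circ\beta_{j-1}$. Both $\sigma$ and $\beta$ belong to $\mathcal K$.*

**Proof.** Let $e_k=\Delta(F(\tilde x(k),\mathbf u^r(k)),X_f)$ be the final error predicted at time $k$, with $\mathbf u^r(k_f)=\emptyset$. Then $e_{k_f}=\Delta(\tilde x(k_f),X_f)$. By (C1), (C2) and the constraint in step b), $e_k$ is at most the error predicted for the candidate. This also holds at $k=k_f$, where both plans are empty. In particular, $e_0=0$.

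Fix $k<k_f$, and write $x=\tilde x(k)$ and $\mathbf u^r(k)=(u,\mathbf w)$. By (2b), the states $\tilde x(k+1)$ and $f(x,u)$ are at most $a_u(\overline d)$ apart. Apply the same $k_f-k-1$ inputs $\mathbf w$ to both. By (2a), each input turns a bound $r$ on their distance into the bound $a_x(r)$. Hence, by (1) and (3),

$$\begin{aligned}e_{k+1}&\le\Delta\big(F(\tilde x(k+1),\mathbf w),X_f\big)\\&\le\Delta\big(F(f(x,u),\mathbf w),X_f\big)+a_x^{k_f-k-1}\big(a_u(\overline d)\big)\\&=e_k+a_x^{k_f-k-1}\big(a_u(\overline d)\big).\end{aligned}\tag{7}$$

Summing over $k$ gives the first inequality in (6). The second holds term by term, because $\beta_j\ge a_x\circ\beta_{j-1}\ge\dots\ge a_x^j\circ a_u$. Finally, $\mathcal K$ is closed under sums and compositions. $\blacksquare$

The proof in [1] also compares each plan with the tail of the previous one. It first constructs, at every time $k$, an auxiliary open-loop trajectory driven by all the remaining disturbances. That trajectory differs from the prediction in both state and input, so an inner induction must separate the two errors at each step. This is the origin of the recursion for $\beta_j$.

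Inequality (7) makes that construction unnecessary. Only one disturbance acts between two optimizations, and the two predictions being compared use identical inputs afterwards. Each $d(i)$ is therefore counted once, whereas [1] counts it at each of the times $0,\dots,i$. The functions $\beta_j$ appear above only to recover the original statement.

The ingredients of (7) are familiar in robust predictive control. The estimate between consecutive nominal predictions is used in [4] for Lipschitz models and in [5] for uniformly continuous ones. Grüne and Palma [6] analyze re-optimization on shrinking horizons through moduli of continuity, and a one-step estimate for a linear-quadratic value function is given in [7, Lemma 2]. The observation made here is that this kind of estimate, applied to the predicted final error, is the whole proof. The scheme of [1] is developed for other input parametrizations in [2, 3]. I have not checked the proofs in those two papers, and the comparison above refers to [1].

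**Remark 1** (the bound $\sigma$ is attained). Let $a_x(r)=\lambda r$ and $a_u(r)=br$, with $\lambda,b>0$. Take

$$f(x,u)=\lambda x+bu,\quad\mathbb X=\mathbb U=X=\mathbb R,\quad U=[0,1],\quad x_0=0,\quad X_f=\{0\}.$$

The zero plan is feasible for (4). If $d(k)=\overline d$ for all $k$, any inputs in $U$ give

$$\tilde x(k_f)\ge b\overline d\sum_{j=0}^{k_f-1}\lambda^j=\sigma(\overline d),$$

so the first inequality in (6) is an equality. For $\lambda=1$ we have $\sigma(\overline d)=k_f\,b\overline d$, while $\beta(\overline d)=\tfrac12k_f(k_f+1)\,b\overline d$.

**Remark 2** (the role of (C1)). Feasibility of steps a) and b) alone is not enough, even for the bound $\beta$. Take $f(x,u)=x+u$ on $\mathbb X=\mathbb U=\mathbb R$, with $a_x(r)=a_u(r)=r$, and

$$U=\{0,1\},\quad X=(-\infty,2],\quad X_f=\{2\},\quad x_0=0,\quad k_f=2,\quad L=1,\quad\overline d<\tfrac14.$$

Both steps are feasible for every disturbance, since the zero plan is always admissible. The plan chosen at time $0$ is $(1,1)$. Let $d(0)=\overline d$ and $d(1)=0$. Then $\tilde x(1)=1+\overline d$, and the constraint $X$ forces $u(1)=0$. The final error is $1-\overline d>3\overline d=\beta(\overline d)$.

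### 4.2 Two-step relaxation of all state constraints

When the state constraints may become infeasible, [1] suggests softening them too, without giving a proof. The same argument covers this case. For a plan $\mathbf u$ applied from $x$ at time $k$, let $E_k(x,\mathbf u)$ be the largest of the numbers

$$\Delta(F(x,\mathbf u),X_f)\qquad\text{and}\qquad\Delta(x(j|k),X),\quad j=1,\dots,k_f-k.$$

**Algorithm 2.** Run Algorithm 1 with $E_k(\tilde x(k),\mathbf u)$ in place of $\Delta(F(\tilde x(k),\mathbf u),X_f)$, optimizing over all plans, admissible or not. $\square$

The candidate is now always available in step a), so (C1) is no longer needed.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that (4) is feasible at $k=0$. Under convention (C2), the system (5) controlled by Algorithm 2 satisfies*

$$\Delta(\tilde x(k_f),X_f)\le\beta(\overline d)\qquad\text{and}\qquad\Delta(\tilde x(k),X)\le\beta(\overline d),\quad k=1,\dots,k_f.$$

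**Proof.** Put $e_k=E_k(\tilde x(k),\mathbf u^r(k))$. As before, $e_0=0$, $e_{k_f}=\Delta(\tilde x(k_f),X_f)$, and $e_k$ is at most the value of the candidate. Since $\beta_1\ge\beta_0$ and $a_x$ is increasing, $\beta_j$ is nondecreasing in $j$. After $j$ inputs, with $0\le j\le k_f-k-1$, the two predictions compared in (7) therefore differ by at most

$$a_x^j(a_u(\overline d))\le\beta_j(\overline d)\le\beta_{k_f-k-1}(\overline d).$$

Applying (1) at each such $j$ gives

$$\max\big\{e_{k+1},\,\Delta(\tilde x(k+1),X)\big\}\le e_k+\beta_{k_f-k-1}(\overline d).$$

By induction on $k$, the right-hand side is at most $\sum_{i=0}^{k}\beta_{k_f-i-1}(\overline d)\le\beta(\overline d)$. $\blacksquare$
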